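\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of strong mixing for detecting\\ sparse moment changes in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how temporal dependence limits the detection of changes in the joint moments, up to a fixed order $p$, of a sub-Gaussian time series of length $n$ and dimension $D\ge n$. The series is $\alpha$-mixing and need not be stationary. The jump size $\kappa$ is the largest change in a single moment, and $\Delta$ is the spacing between changes. If the mixing coefficients decay as $\ell^{-a}$ with $a>1$, and $\Delta\ge n^\zeta$ for some $\zeta>1/(1+a)$, the minimax boundary for $\Delta\kappa^2$ has order $\log D\cdot\exp\{\Theta(\log D/\log n)\}$. In every polynomial dimension, each such rate therefore gives the boundary for independent data. For small fixed $\kappa$ and $\Delta$ proportional to $n$, there is a sharp transition at
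\[
p\log_2D=\frac a2(\log_2n)^2 .
\]
Below it, nested medians detect all changes. Above it, no test is asymptotically better than guessing, although under $\beta$-mixing at the same rate the problem is solvable for $\log D=n^{1-\eps}$. For the rate $\exp(-b\ell^\gamma)$, the minimal spacing has order $\kappa^{-2}\log D$, plus $\log D\log\log D$ if $\gamma=1$, or plus $(\log D)^{1/\gamma}$ if $\gamma<1$. For jumps measured in the tensor operator norm we give sufficient conditions under polynomial mixing.
\end{abstract}

\section{Introduction}

Change-point methods for multivariate time series compare many statistics at once. The number is especially large for changes in higher-order moments, since a $D$-dimensional series has about $D^p$ joint moments of order at most $p$. To control them simultaneously, \citet{Luo26} assume that the strong mixing coefficients decay at least geometrically. Assumptions of this kind are standard in high dimensions, whereas a summable polynomial rate suffices in fixed dimension. We ask how much mixing is needed, as a function of the dimension and of the moment order.

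We use the model of \citet{Luo26}. Fix an integer $p\ge1$. For observations $X_1,\dots,X_n\in\R^D$, put
\[
Y_t=(1,X_t^\top)^\top,\qquad \cM_t=\E Y_t^{\otimes p},
\]
so that $\cM_t$ lists all joint moments of $X_t$ through order $p$. The change points $\eta_1<\dots<\eta_K$ are the times $t$ at which $\cM_t\ne\cM_{t+1}$. With $\eta_0=0$ and $\eta_{K+1}=n$, let $\Delta_{\min}=\min_k(\eta_{k+1}-\eta_k)$.

To allow $D$ to exceed $n$, we measure jumps along sparse directions. For $1\le s\le D$, let $\mathbb S_s$ be the set of unit vectors in $\R^{D+1}$ with at most $s$ nonzero entries among the last $D$. Define
\[
\norm{\Theta}_{(s)}=\sup_{u\in\mathbb S_s}|\ip{\Theta}{u^{\otimes p}}|,\qquad
\kappa_k=\norm{\cM_{\eta_k}-\cM_{\eta_k+1}}_{(s)},\qquad \kappa_{\min}=\min_k\kappa_k .
\]
For $s=D$ this is the tensor operator norm used by \citet{Luo26}. For fixed $s\ge p$ it is, up to constants, the largest change in a single joint moment.

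\begin{assumption}\label{ass:data}
For fixed constants $\sigma\geq 1$ and $b_0>0$, the following conditions hold.
\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=*]
\item \textbf{Tails.} $\norm{u^\top X_t}_{\psi_2}\le\sigma$ for all $t$ and all unit vectors $u\in\R^D$.
\item \textbf{Mixing.} One of the following bounds holds for all $\ell\ge1$:
\begin{align}
\alpha(\ell)&\le b_0\ell^{-a}&&\text{for a fixed }a>1,\tag{P}\label{P}\\
\alpha(\ell)&\le b_0\exp(-b_1\ell^\gamma)&&\text{for fixed }b_1,\gamma>0.\tag{E}\label{E}
\end{align}
\end{enumerate}
\end{assumption}

As in \citet{Luo26}, stationarity is not required. Let $H=s\log(eD/s)+\log n$. For $c>0$, define
\begin{equation}\label{eq:Lambda}
\Lambda_c(\kappa)=c\times
\begin{cases}
H\kappa^{-2}&\text{under \eqref{E} with }\gamma>1,\\
H\kappa^{-2}+H\log H&\text{under \eqref{E} with }\gamma=1,\\
H\kappa^{-2}+H^{1/\gamma}&\text{under \eqref{E} with }\gamma<1,\\
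H\kappa^{-2}\exp(cH/\log n)&\text{under \eqref{P}}.
\end{cases}
\end{equation}
Our upper and lower bounds on the spacing both have this form.

\subsection{Related literature}

\citet{WYR21} obtain optimal conditions for covariance changes in independent data, and \citet{THZ26} study estimation and testing of higher-order tensors from independent data. \citet{Luo26} allow dependence and any fixed order. They take $s=D$, assume \eqref{E} with $\gamma\ge1$, and require $\Delta_{\min}\kappa_{\min}^2\gtrsim H$ and $\Delta_{\min}\kappa_{\min}\gtrsim H^{p/2+1/\gamma}$. Their lower bound concerns localization with independent data. Recent work on high-dimensional mean changes also assumes exponential-type decay of the mixing coefficients \citep{WZLF26}.

The usual proofs apply a tail inequality to each statistic and take a union bound. Under \eqref{E} one uses the Bernstein-type inequalities of \citet{MPR09,MPR11}. Under \eqref{P} one uses the Fuk--Nagaev inequality of \citet{Rio17}. In that case a single coordinate can mislead throughout the sample with probability of order $n^{-a}$, so a union bound cannot handle more than about $n^a$ statistics. Conditions that tie the growth of the dimension to tail and dependence exponents also arise under functional dependence \citep{ZW17}.

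Under $\beta$-mixing, distant blocks can be coupled with independent ones, and median-of-means estimators remain effective \citep{LO11}. No dimension-free coupling of this kind exists under $\alpha$-mixing \citep{Dehling83}, and mixing sequences can have irregular large deviations \citep{BD96}. We are not aware of earlier minimax bounds that quantify the resulting statistical difference.

Several of our tools are classical. Nested medians are the remedian of \citet{RB90}. The Cantor-type blocking used under \eqref{E} follows \citet{MPR09,MPR11}, so the new content under \eqref{E} is mainly the lower bound. We use the Hilbert-space covariance inequality of \citet{DP82} and the tensorization of maximal correlation of \citet{CF63}. Interval selection follows \citet{BCF19} and \citet{KBLM23}. The proof of Theorem~\ref{thm:beta} uses a delayed martingale argument in the spirit of \citet{AD13}.

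\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{Detection beyond the union bound.} Under \eqref{P}, for spacings of at least $n^\zeta$ with $\zeta>1/(1+a)$, nested medians control $\exp(c\log^2n)$ statistics simultaneously. For fixed $s$ and $D\le n^{A}$, the condition $\Delta_{\min}\kappa_{\min}^2\gtrsim\log n$ then suffices, with no relation between $A$ and $a$ (Theorem~\ref{thm:upper}).

\item \textbf{Matching lower bounds.} For fixed $s\ge p$ and $D\ge n$, all four lines of \eqref{eq:Lambda} are necessary up to the value of $c$ (Theorem~\ref{thm:lower}). In particular, even geometric mixing costs more than independence when the jumps are large.

\item \textbf{The critical dimension.} Under \eqref{P}, with $s=p$, a small fixed jump size and proportional spacing, we find the exact constant at which detection becomes impossible (Theorem~\ref{thm:critical}). Although the $D^p$ moments are generated by only $D$ coordinates, all of them count.

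\item \textbf{Separation from $\beta$-mixing, and dense jumps.} Under $\beta$-mixing at the same polynomial rate, that problem is solvable in nearly exponential dimension. The same argument gives sufficient conditions in the operator norm under \eqref{P} (Theorem~\ref{thm:beta}).
\end{enumerate}

\subsection{Notation}

\textbf{Norms.} The Euclidean and Frobenius norms are both written $\norm\cdot$, with inner product $\ip\cdot\cdot$. For a real random variable, $\norm W_{\psi_2}=\sup_{q\ge1}q^{-1/2}\norm W_{L^q}$.

\noindent\textbf{Dependence.} For $\sigma$-fields $\mathcal A,\mathcal B$, let
\[
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\Pp(A\cap B)-\Pp(A)\Pp(B)|,\qquad
\beta(\mathcal A,\mathcal B)=\E\sup_{B\in\mathcal B}|\Pp(B\mid\mathcal A)-\Pp(B)|,
\]
and let $\rho(\mathcal A,\mathcal B)$ be the largest correlation between square-integrable $\mathcal A$- and $\mathcal B$-measurable variables. The coefficients $\alpha(\ell),\beta(\ell),\rho(\ell)$ of a sequence are the suprema over $t$ of these quantities for the past up to time $t$ and the future from time $t+\ell$. We have $\alpha\le\beta$ and $\alpha\le\rho$.

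\noindent\textbf{Intervals and constants.} An integer interval \emph{straddles} $\eta$ if it contains $\eta$ and $\eta+1$. It is \emph{homogeneous} if it straddles no change point. Positive constants $c,C,C_0,\dots$ may depend on the fixed parameters, but not on $n$, $D$, $\Delta$ or $\kappa$. In the upper bounds they do not depend on $s$.

\section{Change-point localization}

The procedure has two parts. It estimates the projected moments on windows of several lengths, and then compares nearby windows.

\subsection{Window estimators}\label{sec:windows}

Lemma~\ref{lem:basic} provides a set $\cN\subset\mathbb S_s$ of cardinality $M$ and a number $H_0=C_0H$ such that, for every symmetric tensor $\Theta$,
\begin{equation}\label{eq:net}
\log(nM)\le H_0,\qquad \max_{u\in\cN}|\ip{\Theta}{u^{\otimes p}}|\ge\tfrac12\norm\Theta_{(s)} .
\end{equation}
It also provides a constant $v$ such that the average of $(u^\top Y_t)^p$ over $m$ consecutive times has variance at most $v/m$.

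Fix an accuracy $\eps\in(0,1]$ and put $m_\eps=\lceil20v/\eps^2\rceil$. On a homogeneous interval, call an estimate \emph{bad for $u$} if it differs from $\ip{\cM_t}{u^{\otimes p}}$ by more than $\eps$. The average over a block of length at least $m_\eps$ is bad for a given $u$ with probability at most $1/20$. We combine such averages into an estimate $\widehat m_I(u)$ on a window $I$ of length $h(\eps)$.

\paragraph{Under \eqref{E}.} Let $g_j$ be the least positive integer with $8b_0\exp(2^j-b_1g_j^\gamma)\le1/10$. A pattern of level $0$ is one block of length $m_\eps$. A pattern of level $j$ consists of two patterns of level $j-1$ separated by $g_j$ unused times. The window is a pattern of level $J=\lceil\log_2(8H_0)\rceil$, and $\widehat m_I(u)$ is a median of its $2^J$ block averages.

\paragraph{Under \eqref{P}.} Fix $1/(1+a)<\zeta_0<\zeta<1$ and set
\[
\theta=\frac{\zeta_0(1+a)-1}{2},\qquad g=\max\{m_\eps,\lceil n^{\zeta_0}\rceil\},\qquad J=\Big\lceil\frac{2H_0}{\theta\log n}\Big\rceil .
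\]
A \emph{leaf}, or node of level $0$, consists of $\lceil3a\log n\rceil$ blocks of length $g$, each followed by $g$ unused times. Its estimate is a median of the block averages. A node of level $j$ consists of five consecutive nodes of level $j-1$, and its estimate is the median of theirs. The window is a node of level $J$.

\subsection{Seeded detection}\label{sec:detect}

\begin{algorithm}[ht]
\caption{Detection with median window estimators}\label{alg}
\begin{algorithmic}[1]
\For{$\eps\in\{2^{-i}:0\le i\le\log_2n\}$}
\State Cut $\{1,\dots,n\}$ into consecutive windows of length $h(\eps)$, dropping the remainder.
\State For consecutive windows $I_1,I_2,I_3$, declare $I_1\cup I_2\cup I_3$ active if
\[
\max_{u\in\cN}|\widehat m_{I_1}(u)-\widehat m_{I_3}(u)|>2\eps .
\]
\EndFor
\While{some interval is active}
\State Record a shortest active interval and deactivate every interval that meets it.
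\EndWhile
\State \Return the recorded intervals $\widehat I_1,\dots,\widehat I_{\widehat K}$, in time order.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses the constants in Assumption~\ref{ass:data}. Its running time is polynomial in $n$ and $D$ for fixed $s$, and exponential in $s$.

\begin{assumption}\label{ass:signal}
For a sufficiently large constant $C$, we have $\Delta_{\min}\ge\Lambda_C(\kappa_{\min})$. Under \eqref{P} we also have $\Delta_{\min}\ge n^\zeta$. Nothing is assumed if $K=0$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:signal} hold, with any $1\le s\le D$. For all large $n$, with probability at least $1-n^{-c}$, Algorithm~\ref{alg} returns $\widehat K=K$ and $\eta_k\in\widehat I_k$ for every $k$. On this event, $|\widehat I_k|\le\Lambda_C(\kappa_k)$ under \eqref{E}, and $|\widehat I_k|\le\max\{\Lambda_C(\kappa_k),n^\zeta\}$ under \eqref{P}.
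\end{theorem}

\begin{remark}
The proof under \eqref{P} follows the \emph{set} of bad directions up the tree. If two separated stretches of data shared a sizeable fraction of their bad directions, the past would predict the future, however many directions there are. The set must therefore shrink by a power of $n$ at every level. The argument uses only the variance bound, so it applies to any $M$ sequences of statistics computed from an $\alpha$-mixing series.
\end{remark}

\begin{remark}
The intervals $\widehat I_k$ are simultaneous confidence intervals for both vanishing and nonvanishing jumps. We do not claim that their lengths are optimal, and we do not extend the refined rate $\kappa_k^{-2}$ or the limit laws of \citet{Luo26}.
\end{remark}

\subsection{Minimax lower bound}\label{sec:lower}

Let $\mathcal P_0$ be the class of laws of $(X_1,\dots,X_n)$ that satisfy Assumption~\ref{ass:data}, with given constants, and have $K=0$. Let $\mathcal P_1(\Delta,\kappa)$ be the corresponding class with $K\ge1$, $\Delta_{\min}\ge\Delta$ and $\kappa_{\min}\ge\kappa$. The minimax testing risk is
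\[
\mathcal R_n(\Delta,\kappa)=\inf_\psi\Big\{\sup_{P\in\mathcal P_0}P(\psi=1)+\sup_{P\in\mathcal P_1(\Delta,\kappa)}P(\psi=0)\Big\}.
\]
It tends to zero under the conditions of Theorem~\ref{thm:upper}. Put $c_p=p!\,p^{-p/2}$.

\begin{theorem}\label{thm:lower}
Fix $s\ge p$, $\sigma\ge2$ and the constants in \eqref{P} or \eqref{E}. There is $c>0$ such that $\mathcal R_n(\Delta,\kappa)\to1$ as $n\to\infty$, along every sequence with
\[
D\ge n,\qquad 0<\kappa\le c_p,\qquad \Delta\in\mathbb N,\qquad \Delta\le\min\{n/2,\Lambda_c(\kappa)\}.
\]
\end{theorem}

Under the null law used in the proof, every $X_t$ is uniform on $\{-1,1\}^D$, although the sequence need not be stationary. Under the alternatives, exactly one moment of order $p$ changes.

\begin{remark}\label{rem:bernstein}
For any $b_0,b_1>0$ and $N\ge2$, the proof constructs centered signs $\xi_1,\dots,\xi_N$ with
\[
\rho(\ell)\le b_0e^{-b_1\ell},\qquad \Pp(\xi_1+\dots+\xi_N=N)\ge\exp(-CN/\log N).
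\]
Theorem~1 of \citet{MPR09} bounds this probability by $\exp\{-cN/(\log N\log\log N)\}$. The factor $\log N$ in their Bernstein inequality therefore cannot be removed for nonstationary sequences.
\end{remark}

\section{The critical dimension and the role of $\beta$-mixing}\label{sec:critical}

\subsection{A sharp transition under polynomial mixing}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that sparse jumps of fixed size become undetectable under \eqref{P} when $\log D$ has order $\log^2n$. The next result identifies the constant.

\begin{theorem}\label{thm:critical}
Assume \eqref{P}, $s=p$ and $\sigma\ge2$. Fix $\kappa\in(0,c_p]$ and $\tau\in(0,1/2]$, and let $\Delta=\lfloor\tau n\rfloor$. Then
\[
\lim_{n\to\infty}\mathcal R_n(\Delta,\kappa)=
\begin{cases}
0&\text{if }\ \limsup\, p\log_2D/(\log_2n)^2<a/2,\\
1&\text{if }\ \liminf\, p\log_2D/(\log_2n)^2>a/2.
\end{cases}
\]
In the first case, a version of Algorithm~\ref{alg} tuned to $\kappa$ and $\tau$ returns $\widehat K=K$ and $\eta_k\in\widehat I_k$ for all $k$, with probability tending to one.
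\end{theorem}

The construction for Theorem~\ref{thm:lower} uses only about $D/p$ moments, so it cannot give this constant. For Theorem~\ref{thm:critical} we build an $\alpha$-mixing sequence of uniform vectors in $\F_2^D$ that stays in a subspace of dimension about $(a/2)(\log_2n)^2$. Beyond the critical dimension, some product of $p$ coordinates is then constant over a whole segment by chance.

\subsection{Absolute regularity and dense jumps}

For an integer $g\ge1$, consider windows made of $\lceil14H_0\rceil$ blocks of length $m_\eps$, each followed by $g$ unused times. Let $\widehat m_I(u)$ be a median of the block averages.

\begin{theorem}\label{thm:beta}
Suppose Assumption~\ref{ass:data} holds, with any $1\le s\le D$, and let $\omega=\min\{\beta(g),(D+1)^p\alpha(g)\}$. Suppose $K=0$ or $\Delta_{\min}\ge CH(\kappa_{\min}^{-2}+g)$ for a sufficiently large $C$. With these windows, Algorithm~\ref{alg} returns $\widehat K=K$, $\eta_k\in\widehat I_k$ and $|\widehat I_k|\le CH(\kappa_k^{-2}+g)$ for all $k$, except with probability at most
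\[
C\log n\,\Big(\frac1n+\frac{n\omega}{Hg}\Big).
\]
\end{theorem}

In the setting of Theorem~\ref{thm:critical}, suppose that also $\beta(\ell)\le b_0\ell^{-a}$. Taking $g=\lfloor\Delta/(2CH)\rfloor$ gives consistency whenever $\log D\le n^{1-\delta}$ for a fixed $\delta>0$. The barrier at $\log D\asymp\log^2n$ is thus due to the type of mixing, and not to its slow rate alone.

For the operator norm under \eqref{P}, take $s=D$ and $g=\lceil(nD^p)^\zeta\rceil$ with any fixed $\zeta>1/(1+a)$. The procedure is then consistent if
\[
\Delta_{\min}\ge C(D+\log n)\{\kappa_{\min}^{-2}+(nD^p)^\zeta\}.
\]
When $\kappa_{\min}^{-2}\ge(nD^p)^\zeta$, this is the condition $\Delta_{\min}\kappa_{\min}^2\gtrsim D+\log n$ familiar from independent data \citep{WYR21}. We do not know the exact boundary for larger dense jumps.

\appendix

\section{Proofs for Section~\ref{sec:detect}}

The following lemma replaces the union bound. Its constants do not depend on the size of $\cN$.

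\begin{lemma}[A majority vote shrinks random sets]\label{lem:shrink}
Let $w\ge1$ be an integer and $T=2^{w+1}+1$. Let $S_1,\dots,S_T$ be random subsets of $\cN$, determined by the data on $T$ successive intervals separated by at least $g$ times. Suppose that, for all $i$ and $u$,
\[
\alpha(g)\le q,\qquad \Pp(u\in S_i)\le q,\qquad \Pp(|S_i|>N)\le\pi .
\]
Let $S$ be the set of $u$ that belong to at least $2^w+1$ of the $S_i$. Then, for all $u$ and $\lambda>0$,
\begin{align}
\Pp(u\in S)&\le T^2\{q^2+\alpha(g)\},\label{eq:q}\\
\Pp(|S|>2^T\lambda^wN)&\le T^2\{\pi^2+\alpha(g)\}+9\cdot2^Tq/\lambda.\label{eq:pi}
\end{align}
\end{lemma}

\begin{proof}
A union bound over pairs of indices gives \eqref{eq:q}. It also shows that at most one $S_i$ has size above $N$, except with probability $T^2\{\pi^2+\alpha(g)\}$.

For $A\subseteq\{1,\dots,T\}$ with $|A|=2^j$, put $S_A=\bigcap_{i\in A}S_i$, and call $A$ \emph{regular} if $|S_A|\le\lambda^jN$. For $j\ge1$, split $A$ into its first half $A_1$ and its second half $A_2$. Let $\xi_i\in\R^{\cN}$ be the indicator vector of $S_{A_i}$ if $A_i$ is regular, and zero otherwise. Then $\norm{\xi_i}^2=\sum_u\xi_i(u)\le\lambda^{j-1}N$ and $\E\xi_i(u)\le q$. Lemma~\ref{lem:cov} gives
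\[
\E\ip{\xi_1}{\xi_2}\le\ip{\E\xi_1}{\E\xi_2}+8\alpha(g)\lambda^{j-1}N\le9q\lambda^{j-1}N .
\]
If both halves are regular, then $\ip{\xi_1}{\xi_2}=|S_A|$. By Markov's inequality, the probability that both halves are regular and $A$ is not is at most $9q/\lambda$.

There are at most $2^T$ sets $A$. Outside all the exceptional events, induction on $j$ shows that every $A$ of size $2^w$ made of regular singletons is regular. Every $u\in S$ lies in $S_A$ for such an $A$, since at most one singleton is irregular. This proves \eqref{eq:pi}.
\end{proof}

If a median of $T$ estimates is bad for $u$, then at least $2^w+1$ of them are bad for $u$. The lemma therefore applies to the sets of bad directions of a node and its children.

\begin{lemma}[Leaves]\label{lem:leaf}
Under \eqref{P}, a homogeneous leaf with block length $m_\eps\le g\le n$ is bad for a given $u$ with probability at most $Cg^{-a}\log n$.
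\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_k$ indicate the bad blocks, where $k=\lceil3a\log n\rceil$. Lemma~\ref{lem:cov} gives
\[
\E|\Pp(Z_j=1\mid Z_1,\dots,Z_{j-1})-\Pp(Z_j=1)|\le8\alpha(g).
\]
So the joint law of the $Z_j$ is within $8k\alpha(g)$ in total variation of the product of its marginals. Since $\E Z_j\le1/20$, Hoeffding's inequality yields $\Pp(\sum_jZ_j\ge k/2)\le e^{-0.4k}+8k\alpha(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal G$ be the event that no homogeneous window used by the algorithm has an estimate that is bad for some $u\in\cN$.

\medskip\noindent\textbf{Step 1: Probability of $\mathcal G$ under \eqref{E}.}
Fix $u$ and $\eps$. Let $\psi_j\ge1$ be the largest value of $\E\exp(\text{number of bad blocks})$ over homogeneous patterns of level $j$. Then $\log\psi_0\le1/10$, and Lemma~\ref{lem:cov} gives
\[
\psi_j\le\psi_{j-1}^2+8\alpha(g_j)e^{2^j}\le e^{1/10}\psi_{j-1}^2 .
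\]
Hence $\log\psi_J\le2^J/4$. The median is bad with probability at most $\psi_Je^{-2^J/2}\le e^{-2H_0}$. A union bound and \eqref{eq:net} give $\Pp(\mathcal G^c)\le(1+\log_2n)/n$.

\medskip\noindent\textbf{Step 2: Probability of $\mathcal G$ under \eqref{P}.}
Fix a homogeneous window. Put $q=Cg^{-a}\log n$, with $C$ large enough for Lemma~\ref{lem:leaf} and for $50\alpha(g)\le q$. Since $\theta<a\zeta_0/2$, we have $qn^\theta\to0$ uniformly in $\eps$. We claim that the bad set $S$ of each node of level $j$ satisfies
\[
\max_u\Pp(u\in S)\le q,\qquad \Pp(|S|>Mn^{-j\theta/2})\le600qn^\theta .
\]
This holds at $j=0$. For the induction step, apply Lemma~\ref{lem:shrink} with $w=1$, $T=5$ and $\lambda=n^{-\theta}$. For large $n$ we have $32\lambda\le n^{-\theta/2}$, $25\{q^2+\alpha(g)\}\le q$, and
\[
25\{(600qn^\theta)^2+\alpha(g)\}+288qn^\theta\le600qn^\theta .
\]
This proves the claim. At level $J$ the size bound is at most $Me^{-H_0}<1$, so the bad set is empty except with probability $600qn^\theta$. There are at most $n/g$ windows for each $\eps$. Therefore
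\[
\Pp(\mathcal G^c)\le Cn^{1+\theta-\zeta_0(1+a)}\log^2n=Cn^{-\theta}\log^2n .
\]

\medskip\noindent\textbf{Step 3: Window lengths.}
The tail condition and Assumption~\ref{ass:signal} give $n^{-1/2}\le\kappa_k\le C_1$. So the largest grid value $\eps_k\le\kappa_k/10$ exists and satisfies $\eps_k\ge c\kappa_k$. Under \eqref{E} we have $g_j\le C_12^{j/\gamma}$, and
\[
h(\eps)=2^J\Big(m_\eps+\sum_{j=1}^J2^{-j}g_j\Big)\le C_2H\Big(\eps^{-2}+\sum_{j=1}^J2^{j(1/\gamma-1)}\Big).
\]
Thus $12h(\eps_k)\le\Lambda_C(\kappa_k)\le\Delta_{\min}$ if $C$ is large. Under \eqref{P},
\[
h(\eps)=2g\lceil3a\log n\rceil5^J\le C_2H(\eps^{-2}+n^{\zeta_0})e^{C_2H/\log n}.
\]
Since $\Lambda_C(\kappa_{\min})\le n$, we have $H\le(\log^2n)/C$ and $e^{C_2H/\log n}\le n^{C_2/C}$. For large $C$ and $n$ it follows that $12h(\eps_k)\le\max\{\Lambda_C(\kappa_k),n^\zeta\}\le\Delta_{\min}$.

\medskip\noindent\textbf{Step 4: Selection.}
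Work on $\mathcal G$. A homogeneous triple of windows is not active, so every active interval straddles a change. Let $I_k^*$ be the triple at accuracy $\eps_k$ whose middle window contains $\eta_k$. By Step 3 it exists, its length is at most $\Delta_{\min}/4$, and its outer windows are homogeneous. By \eqref{eq:net}, its statistic is at least $\kappa_k/2-2\eps_k\ge3\eps_k$. So $I_k^*$ is active.

Call a change \emph{matched} once a recorded interval straddles it. Suppose that $I_k^*$ is still active for every unmatched $\eta_k$, as it is initially. The next recorded interval $I$ straddles some $\eta_k$. This change is unmatched, because $I$ is disjoint from the earlier recorded intervals. Hence $|I|\le|I_k^*|\le\Delta_{\min}/4$. It follows that $I$ straddles no other change and meets no $I_l^*$ with $l\ne k$, so the supposition is preserved. The loop therefore records exactly one interval for each $\eta_k$, of length at most $3h(\eps_k)$.
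\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

We first construct a mixing sequence of centered signs that imitates a biased sequence with unusually large probability.

Let $m_j=2^jm_0$, let $P_0$ be a probability measure on $\{-1,1\}^{m_0}$, and put $P_j=P_0^{\otimes2^j}$. Fix an integer $j_0\ge0$. For $j\le j_0$, let $Q_j$ be uniform on $\{-1,1\}^{m_j}$ and let $x_j=2^jx_0$, where $x_0$ satisfies $P_0\le e^{x_0}Q_0$. For $j_0<j\le J$, choose $x_j\ge0$ and an integer $1\le k_j\le j$, and define
\[
Q_j=Q_{j-1}^{\otimes2}+\nu_j,\qquad \nu_j=e^{-x_j}(P_{j-k_j}-Q_{j-k_j})^{\otimes2^{k_j}} .
\]
The signed measure $\nu_j$ is a product over $2^{k_j}$ sub-blocks. It vanishes when any one sub-block is integrated out. Put $d_j=2x_{j-1}-x_j$ and, for $j>j_0$,
\[
\delta_j=6^{k_j}\exp\Big(-x_{j-k_j}+\sum_{l=j-k_j+1}^jd_l\Big),\qquad
\rho_j^2=2^{2^{k_j}}e^{x_{j-1}-x_j}.
\]

\begin{lemma}\label{lem:tree}
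Suppose that $\sum_{j_0<j\le J}\delta_j\le1/2$, and that either all $k_j=1$ or all $d_j\ge0$. Then $Q_J$ is a probability measure with centered coordinates and $P_J\le e^{x_J}Q_J$. Under $Q_J$,
\[
\rho(\ell)\le4\sum_{j_0<j\le J:\ 2m_{j-k_j}>\ell}\rho_j\qquad\text{for all }\ell\ge1 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Positivity.}
We prove by induction that, for $j>j_0$,
\begin{equation}\label{eq:pos}
Q_j\ge e^{-x_j}P_j+(1-\delta_j)Q_{j-1}^{\otimes2}.
\end{equation}
Assume this below level $j$. Then $P_l\le e^{x_l}Q_l$ for $0\le l<j$, and $Q_{l-1}^{\otimes2}\le2Q_l$ for $1\le l<j$. Let $i=j-k_j$. For $i\le l\le j$, put
\[
R_l=(P_i+Q_i)^{\otimes2^{l-i}}-P_l\ge0,\qquad t_l=6^{l-i}\exp(-x_i+d_{i+1}+\dots+d_l).
\]
Then $t_j=\delta_j$, all $t_l\le1$ by the hypotheses, and $R_i=t_ie^{x_i}Q_i$. If $l<j$ and $R_l\le t_le^{x_l}Q_l$, then
\[
R_{l+1}=(P_l+R_l)^{\otimes2}-P_l^{\otimes2}\le3t_le^{2x_l}Q_l^{\otimes2}=\tfrac12t_{l+1}e^{x_{l+1}}Q_l^{\otimes2}.
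\]
Hence $R_l\le t_le^{x_l}Q_l$ for all $i\le l<j$, and $e^{-x_j}R_j\le\delta_jQ_{j-1}^{\otimes2}$. Expanding the product that defines $\nu_j$ gives $\nu_j\ge e^{-x_j}(P_j-R_j)$, which proves \eqref{eq:pos}. Both halves of $Q_j$ have marginal $Q_{j-1}$, so $Q_j$ has mass one and centered coordinates.

The measure $\bar\nu_j=e^{-x_j}(P_j+R_j)=e^{-x_j}(P_{j-1}+R_{j-1})^{\otimes2}$ dominates $|\nu_j|$. It satisfies
\begin{equation}\label{eq:dom}
\bar\nu_j\le Q_j,\qquad \text{the marginal of $\bar\nu_j$ on either half is at most }\rho_j^2Q_{j-1}.
\end{equation}
The first bound follows from \eqref{eq:pos} and $\delta_j\le1/2$. For the second, $P_{j-1}+R_{j-1}$ has mass $2^{2^{k_j-1}}$ and is at most $2e^{x_{j-1}}Q_{j-1}$.

\medskip\noindent\textbf{Step 2: Maximal correlation.}
We may assume $J>j_0$. Fix $t$ with $t+\ell\le m_J$. Let $F$ depend on the times up to $t$, and let $G$ depend on the times from $t+\ell$. In this step, norms are in $L^2(Q_J)$.

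Let $I_j$ be the dyadic block of length $m_j$ that contains $t$. Let $Q^{(j)}$ be the product of $Q_j$ on $I_j$ and of $Q_l$ on $I_{l+1}\setminus I_l$ for $j\le l<J$. Then $Q^{(J)}=Q_J$. Also $Q^{(j)}\le2Q_J$, by \eqref{eq:pos} and $\prod_l(1-\delta_l)\ge1/2$. Let $j_1$ be the largest $j\ge j_0$ with $t+\ell\notin I_j$, and let $j_1=j_0$ if there is none. Under $Q^{(j_1)}$, the variables $F$ and $G$ are independent.

For $j>j_1$, the difference $Q^{(j)}-Q^{(j-1)}$ is the product of $\nu_j$ on $I_j$ and a probability measure outside $I_j$. If $\ell\ge2m_{j-k_j}$, the gap between $t$ and $t+\ell$ contains a whole sub-block of $I_j$, so this difference integrates $FG$ to zero. In any case, one of $F,G$ involves only one half of $I_j$: it is $F$ if $t$ lies in the left half, and $G$ otherwise. By Cauchy--Schwarz and \eqref{eq:dom},
\[
\Big|\int FG\,d(Q^{(j)}-Q^{(j-1)})\Big|\le2\rho_j\norm F\norm G .
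\]
Let $r$ be twice the sum of the $\rho_j$ in the statement. Summing over $j$ gives
\[
\Big|\int FG\,dQ_J-\int F\,dQ^{(j_1)}\int G\,dQ^{(j_1)}\Big|\le r\norm F\norm G .
\]
If $F$ is centered under $Q_J$, taking $G=1$ gives $|\int F\,dQ^{(j_1)}|\le r\norm F$. The same holds for centered $G$. Thus $\rho(\ell)\le\min\{1,r+r^2\}\le2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $s$ is fixed and $D\ge n$, we have $H\asymp\log D$. After changing $c$, we may replace $H$ by $\log D$ in \eqref{eq:Lambda}. Write $\Pi_\mu$ for the law of $\Delta$ independent signs with mean $\mu$.

\medskip\noindent\textbf{Step 1: Reduction to one sequence.}
It suffices to find $\mu\in[\kappa/c_p,1]$ and laws $P,Q$ on $\{-1,1\}^\Delta$ with the following properties. The law $Q$ has centered coordinates, its coefficients $\rho(\ell)$ obey the bound in \eqref{P} or \eqref{E}, and
\begin{equation}\label{eq:goal}
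P\le\sqrt D\,Q,\qquad \operatorname{TV}(P,\Pi_\mu)\le1/n .
\end{equation}
To see this, form $N=\lfloor D/p\rfloor$ groups of $p$ coordinates, and draw independent sequences $\xi_1,\dots,\xi_N$ from $Q$. For $t\le\Delta$, choose the last coordinate of group $i$ so that the product over the group equals $\xi_{i,t}$. Let all other entries of the data be independent uniform signs. Under this null law every $X_t$ is uniform. Alternative $i$ is obtained by drawing $\xi_i$ from $\Pi_\mu$ instead.

For independent sequences, $\rho(\ell)$ of the joint sequence is the maximum of the individual coefficients \citep{CF63,Bradley05}. So all these laws satisfy the mixing condition. At each time, all coordinates but one are independent uniform signs, which gives $\norm{u^\top X_t}_{\psi_2}\le2$. Under alternative $i$ the only change point is $\Delta$. Its jump satisfies $\ip\Theta{u^{\otimes p}}=\mu\,p!\prod_ju_j$, with the product over group $i$, so $\norm\Theta_{(s)}\ge\mu c_p\ge\kappa$.

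Replace $\Pi_\mu$ by $P$, at a cost of $1/n$ in total variation. The uniform mixture of the alternatives then has likelihood ratio $N^{-1}\sum_i(dP/dQ)(\xi_i)$. Its null variance is at most $\sqrt D/N\to0$, and hence $\mathcal R_n\to1$.

\medskip\noindent\textbf{Step 2: The term $\kappa^{-2}\log D$.}
Let $\mu=\kappa/c_p$, let $P=\Pi_\mu$, and let $Q$ be uniform. Step 1 uses the first bound in \eqref{eq:goal} only through $\int(dP/dQ)^2dQ\le\sqrt D$. Here the integral equals $(1+\mu^2)^\Delta$. The conclusion therefore holds whenever $\Delta\mu^2\le\frac12\log D$. This settles \eqref{E} with $\gamma>1$.

In the remaining steps, $J$ is the least nonnegative integer with $m_J\ge\Delta$, and $P,Q$ are the marginals of $P_J,Q_J$ on the first $\Delta$ times. We need $x_J\le\frac12\log D$.

\medskip\noindent\textbf{Step 3: The rate \eqref{E} with $\gamma<1$.}
Take $\mu=m_0=x_0=1$, and let $P_0$ be the point mass at $1$. Take $j_0=0$, $k_j=1$ and $x_j=x_{j-1}+A2^{\gamma j}$. Then $\delta_j=6e^{-A2^{\gamma j}}$ and $\rho_j^2=4e^{-A2^{\gamma j}}$. For a large constant $A$, Lemma~\ref{lem:tree} gives
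\[
\rho(\ell)\le8\sum_{2^j>\ell}e^{-A2^{\gamma j}/2}\le b_0e^{-b_1\ell^\gamma}.
\]
Moreover, $x_J\le C\Delta^\gamma\le\frac12\log D$ if $\Delta\le2c(\log D)^{1/\gamma}$ and $c$ is small. Otherwise $\Delta\le2c\kappa^{-2}\log D$, and Step 2 applies.

\medskip\noindent\textbf{Step 4: The rate \eqref{E} with $\gamma=1$.}
Keep $\mu,m_0,x_0,P_0$ from Step 3, and let $j_0\ge16$ be a large constant. For $j>j_0$, put $x_j=2^jj_0/j$, and let $2^{k_j}$ be the largest power of two not exceeding $(j-1)/8$. Then $d_j=0$ for $j\le j_0$, and $d_j=2^jj_0/\{j(j-1)\}$ for $j>j_0$. Since $d_{l-1}\le\frac34d_l$,
\[
\sum_{l\le j}d_l\le4d_j,\qquad x_{j-k_j}\ge2^{j-k_j}j_0/j\ge8d_j .
\]
Hence $\delta_j\le j^3e^{-4d_j}$, and $\sum_j\delta_j\le1/2$. Also $x_j-x_{j-1}\ge2^jj_0/(3j)$, so $\rho_j\le\exp\{-2^jj_0/(8j)\}$. Finally, $2m_{j-k_j}\le34\cdot2^j/j$. For large $j_0$, Lemma~\ref{lem:tree} gives
\[
\rho(\ell)\le4\sum_{j>j_0:\ 2^j/j>\ell/34}\exp\Big(-\frac{j_02^j}{8j}\Big)\le b_0e^{-b_1\ell}.
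\]
We have $x_J\le C\Delta/\log(2\Delta)$, which proves Remark~\ref{rem:bernstein}. This is at most $\frac12\log D$ if $\Delta\le2c\log D\log\log D$, with $c$ small and $n$ large. Otherwise Step 2 applies.

\medskip\noindent\textbf{Step 5: The rate \eqref{P}.}
Let $\mu=\kappa/c_p$ and $m_0=\lceil\mu^{-2}\log n\rceil$. Let $\widetilde P$ be the law of $m_0$ independent signs with mean $\mu$. The density $d\widetilde P/dQ_0$ has mean $(1+\mu^2)^{m_0}\le en$ under $\widetilde P$. Let $P_0$ be $\widetilde P$ conditioned on this density being at most $en^3$. By Markov's inequality, $\operatorname{TV}(P_0,\widetilde P)\le n^{-2}$. For large $n$ we may take $x_0=4\log n$. Since $2^J\le n$, we also have $\operatorname{TV}(P,\Pi_\mu)\le1/n$.

Take $j_0=0$, $k_j=1$ and $x_j=(4+Aj)\log n$, where $A=2a+2$. Then $\sum_j\delta_j=6Jn^{-A}\to0$, and $\rho(\ell)\le8Jn^{-a-1}\le b_0\ell^{-a}$ for $\ell\le n$ and large $n$.

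Put $y=\log D/\log n\ge1$. The hypothesis gives $\Delta/m_0\le cc_p^{-2}ye^{cy}$. If $c\le\min\{c_p^2,1/(8A)\}$, then $J\le1+\log_2y+2cy$, so
\[
x_J/\log n\le4+A+A\log_2y+y/4 .
\]
This is at most $y/2$ once $y\ge y_0$, where $y_0$ depends only on $a$. For $y<y_0$, we have $\Delta\mu^2\le cc_p^{-2}e^{cy_0}\log D$, and Step 2 applies if $c$ is small.
\end{proof}

\section{Proofs for Section~\ref{sec:critical}}

\subsection{Below the critical dimension}

\begin{proof}[Proof of Theorem~\ref{thm:critical}, first case]
Fix a small $\delta>0$ and a large integer $w$, and let $T=2^{w+1}+1$. Use the single accuracy $\eps=\kappa/10$. Take leaves as in Section~\ref{sec:windows}, with $g=\lceil n^\delta\rceil$. Their length is $\ell_0=n^{\delta+o(1)}$. A node of level $j+1$ consists of $T$ nodes of level $j$, each followed by $\ell_j$ unused times, and its estimate is the median of theirs. Its length is $\ell_{j+1}=2T\ell_j$. The windows are nodes of the largest level $J$ with $12\ell_J\le\Delta$. Their number is bounded, and
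\[
\sum_{j<J}\log_2\ell_j=\frac{1-\delta^2+o(1)}{2\log_2(2T)}(\log_2n)^2 .
\]

Put $q_j=\ell_j^{-a(1-\delta)}$ and $\lambda_j=\ell_j^{-a(1-2\delta)}$. Put $N_0=M$ and $N_{j+1}=2^T\lambda_j^wN_j$. For large $n$ we have $\alpha(\ell_j)\le q_j$ and $T^2\{q_j^2+\alpha(\ell_j)\}\le q_{j+1}$ for all $j$. By Lemma~\ref{lem:leaf} and \eqref{eq:q}, a homogeneous node of level $j$ is bad for a given $u$ with probability at most $q_j$.

Let $\pi_j$ be the largest probability that such a node has more than $N_j$ bad directions. Then $\pi_0=0$, and \eqref{eq:pi} gives $\pi_{j+1}\le T^2\pi_j^2+C\ell_0^{-a\delta}$. Hence $\max_j\pi_j\le2C\ell_0^{-a\delta}\to0$. Since $M\le CD^p$ and $J=O(\log n)$,
\[
\log_2N_J\le p\log_2D-\frac a2\cdot\frac{w}{\log_2(2T)}\,(1-2\delta)\{1-\delta^2+o(1)\}(\log_2n)^2 .
\]
We have $w/\log_2(2T)\to1$ as $w\to\infty$. So $w$ and $\delta$ can be chosen to make $N_J<1$ for large $n$. The event $\mathcal G$ then has probability tending to one, uniformly over the class. Step 4 of the proof of Theorem~\ref{thm:upper} completes the argument.
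\end{proof}

\subsection{Above the critical dimension}

\begin{proof}[Proof of Theorem~\ref{thm:critical}, second case]
Choose $A>A'>a$ with $A/2<\liminf p\log_2D/(\log_2n)^2$. Let $\delta>0$ be a sufficiently small constant.

\medskip\noindent\textbf{Step 1: A family of intervals.}
Consider the scales $L=e^{k\delta}$, $k\in\mathbb Z$, with $1/2\le L\le n/\delta$. Put
\[
w_L=\big\lceil A\delta\max\{\log L,\delta\log n\}/(\log2)^2\big\rceil .
\]
Let $\mathcal I$ consist of the real intervals $(iL/w_L,\,iL/w_L+L]$, over all these scales and all $i\in\mathbb Z$. Each point lies in exactly $b'=\sum_Lw_L$ of them. Put $b=b'+\lceil(a+2)\log_2n\rceil$. Summation gives
\begin{equation}\label{eq:b}
b=\frac A2\{1+\delta^2+o(1)\}(\log_2n)^2,\qquad\text{and hence}\qquad 2^b\Big/\binom Dp\to0 .
\end{equation}

For integers $1\le r\le t<t'\le r'\le n$, let $e(r,r')$ be the number of intervals in $\mathcal I$ that contain exactly one of $[r,t]$ and $[t',r']$. We claim that, for large $n$,
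\begin{equation}\label{eq:count}
2^{-e(r,r')/2}\le\max\{t'-t,n^\delta\}^{-A'} .
\end{equation}
A closed interval of length $x$ lies in $w_L(1-x/L)_+$ intervals of scale $L$, up to an error of one. Put $x=t-r$, $y=r'-t'$ and $z=r'-r\ge x+y$. An interval contains both $[r,t]$ and $[t',r']$ exactly when it contains $[r,r']$. By convexity and monotonicity of $x\mapsto(1-x/L)_+$, scale $L$ contributes to $e(r,r')$ at least
\[
w_L\{(1-x/L)_++(1-y/L)_+-2(1-z/L)_+\}-4\ge2w_L\phi(L/z)-4,
\]
where $\phi(u)=(1-\frac1{2u})_+-(1-\frac1u)_+\ge0$. Direct integration gives $\int_0^\infty\phi(u)\,du/u=\log2$.

Keep only the scales $z/2\le L\le z/\delta$, whose number is bounded in terms of $\delta$. The Riemann sum $\delta\sum_L\phi(L/z)$ over these scales is at least $(1-\epsilon_\delta)\log2$, where $\epsilon_\delta\to0$ as $\delta\to0$, uniformly in $z$. Therefore
\[
e(r,r')/2\ge A(1-\epsilon_\delta)\log_2\max\{z,n^\delta\}-C_\delta .
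\]
Since $z\ge t'-t$, this proves \eqref{eq:count}.

\medskip\noindent\textbf{Step 2: The null law.}
Attach independent uniform vectors $f_I\in\F_2^b$ to the intervals $I\in\mathcal I$. Given these, draw $z_1,\dots,z_\Delta$ independently, with $z_t$ uniform among the nonzero vectors orthogonal to all $f_I$ with $t\in I$. Such vectors exist because $b>b'$. Let $\Phi$ be an independent uniform $D\times b$ matrix over $\F_2$, and set
\[
X_{t,i}=(-1)^{(\Phi z_t)_i},\qquad t\le\Delta .
\]
After time $\Delta$, use independent uniform signs. Every $X_t$ is uniform on $\{-1,1\}^D$, so there is no change point. The observations after time $\Delta$ do not affect the mixing coefficients.

\medskip\noindent\textbf{Step 3: Summaries of the past and the future.}
Fix $t<t'=t+\ell\le\Delta$. For $r\le t$, put
\[
\cC_r=\{I\in\mathcal I:I\supseteq[r,t]\},\qquad U_r=\{f_I:I\in\cC_r\}^\perp,\qquad d_r=b-|\cC_r| .
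\]
Set $U_{t+1}=\{0\}$ and $d_{t+1}=0$. Then $U_1\supseteq\dots\supseteq U_{t+1}$. For $t'\le r'\le\Delta$, define $\cC'_{r'}$, $U'_{r'}$ and $d'_{r'}$ in the same way from $[t',r']$.

Let $\mathcal E$ be the event that each of the two families $(f_I)_{I\ni t}$ and $(f_I)_{I\ni t'}$ is linearly independent. Then $\Pp(\mathcal E^c)\le2\cdot2^{b'-b}\le2n^{-a-2}$. Conditioning on $\mathcal E$ changes the coefficient $\alpha$ between the past and the future by at most $3\Pp(\mathcal E^c)$. In this step and the next, we condition on $\mathcal E$. Then $\dim U_r=d_r$ and $\dim U'_{r'}=d'_{r'}$.

Draw $B$ uniformly among the $b\times d_1$ matrices whose first $d_r$ columns form a basis of $U_r$ for every $r$. Draw $B'$ in the same way for the spaces $U'_{r'}$. We may generate $z_r=By_r$ for $r\le t$, where $y_r$ is uniform among the nonzero vectors that are supported on the first $d_r$ coordinates and satisfy
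\[
(B^\top f_I)^\top y_r=0\qquad\text{for all $I$ that contain $r$ but not $t$}.
\]
These intervals lie to the left of $t$. Their vectors $f_I$ are not involved in $\mathcal E$, $B$, $B'$ or the future. Since $B$ is injective, the vectors $B^\top f_I$ are independent and uniform. Hence $(y_r)_{r\le t}$ is independent of $(\Phi,B,B')$ and of the corresponding variables for the future, jointly. By symmetry, the past and the future are obtained from $\Phi B$ and $\Phi B'$ by independent randomizations. Their maximal correlation is therefore at most that of $\Phi B$ and $\Phi B'$.

\medskip\noindent\textbf{Step 4: The mixing bound.}
The matrix $\Phi B$ is uniform. So the characters $(-1)^{\operatorname{tr}(\Phi BV)}$, indexed by nonzero $V\in\F_2^{d_1\times D}$, form an orthonormal basis of its centered functions. The same holds for $\Phi B'$. Averaging over $\Phi$ shows that the maximal correlation is the operator norm of the matrix
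\[
\Gamma(V,V')=\Pp(BV=B'V'\mid\mathcal E),\qquad V,V'\ne0 .
\]
Define the \emph{level} of $V$ as the largest $r\le t$ such that all its columns are supported on the first $d_r$ coordinates. Define the level $r'$ of $V'$ symmetrically. At most $b$ levels occur on each side.

If $V$ has level $r$, it has a column $\upsilon$ that is supported on the first $d_r$ coordinates but not on the first $d_{r+1}$. Given the $f_I$, the vector $B\upsilon$ is uniform on $U_r\setminus U_{r+1}$, a set with at least $2^{d_r-1}$ elements. As $V'$ ranges over level $r'$, the events $\{BV=B'V'\}$ are disjoint, and each implies $B\upsilon\in U'_{r'}$. Without conditioning, the expected number of nonzero vectors in $U_r\cap U'_{r'}$ is at most $2^{b-|\cC_r\cup\cC'_{r'}|}$. Conditioning on $\mathcal E$ at most doubles this bound. The row sums in the block $(r,r')$ of $\Gamma$ are thus at most
\[
4\cdot2^{b-|\cC_r\cup\cC'_{r'}|-d_r}=4\cdot2^{-|\cC'_{r'}\setminus\cC_r|}.
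\]
By symmetry, its column sums are at most $4\cdot2^{-|\cC_r\setminus\cC'_{r'}|}$. By the Schur test, this block has norm at most $4\cdot2^{-e(r,r')/2}$. Sum over the blocks, use \eqref{eq:count}, and remove the conditioning. For large $n$ and all $\ell\le n$,
\[
\alpha(\ell)\le4b^2\max\{\ell,n^\delta\}^{-A'}+6n^{-a-2}\le b_0\ell^{-a}.
\]
This bound holds for any number of rows of $\Phi$. In particular, the null law belongs to $\mathcal P_0$.

\medskip\noindent\textbf{Step 5: The alternatives.}
For $S\subseteq\{1,\dots,D\}$ with $|S|=p$, let $\mathcal A_S$ be the event that the rows of $\Phi$ indexed by $S$ sum to zero. Alternative $S$ is the null law conditioned on $\mathcal A_S$. Under it, $D-1$ rows of $\Phi$ are independent and uniform. For $t\le\Delta$, the remaining coordinate of $X_t$ is determined by $\prod_{i\in S}X_{t,i}=1$. So Step 4, in dimension $D-1$, gives \eqref{P}. As in Step 1 of the proof of Theorem~\ref{thm:lower}, the tail condition holds, and there is a single change, at $\Delta$, of size at least $c_p$. Each alternative therefore belongs to $\mathcal P_1(\Delta,\kappa)$.

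Distinct nonzero vectors over $\F_2$ are linearly independent. Hence the events $\mathcal A_S$ are pairwise independent, each with probability $2^{-b}$. Even if $\Phi$ is revealed, the uniform mixture of the alternatives has likelihood ratio $\binom Dp^{-1}\sum_S2^b\mathbf 1_{\mathcal A_S}$. Its null variance is at most $2^b/\binom Dp$, which tends to zero by \eqref{eq:b}. Thus $\mathcal R_n\to1$.
\end{proof}

\subsection{Absolute regularity and dense jumps}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Fix a homogeneous window with $k=\lceil14H_0\rceil$ blocks. Let $W_j$ be the average of $Y_t^{\otimes p}-\cM_t$ over block $j$, and let $\mathcal F_j$ be generated by the first $j$ blocks. Put $Z_j(u)=\mathbf 1\{|\ip{W_j}{u^{\otimes p}}|>\eps\}$ and
\[
R_j=\max_{u\in\cN}\big(\E[Z_j(u)\mid\mathcal F_{j-1}]-1/10\big)_+ .
\]

\noindent\textbf{Step 1: Predictability of bad blocks.}
By the definition of $\beta$, we have $\E R_j\le\beta(g)$. For a second bound, put $N=(D+1)^p$, $O_j=\mathbf 1\{\norm{W_j}^2>N\eps^2\}$ and $V_j=\eps^{-2}(1-O_j)W_j\otimes W_j$. Then $\norm{V_j}\le N$ and
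\[
Z_j(u)\le O_j+\ip{V_j}{u^{\otimes2p}} .
\]
By Lemma~\ref{lem:basic}, each term on the right has mean at most $1/20$. Hence
\[
R_j\le|\E[O_j\mid\mathcal F_{j-1}]-\E O_j|+\norm{\E[V_j\mid\mathcal F_{j-1}]-\E V_j}.
\]
Lemma~\ref{lem:cov} gives $\E R_j\le16N\alpha(g)$. Together, the two bounds give $\E R_j\le16\omega$.

\medskip\noindent\textbf{Step 2: Conclusion.}
For each $u$, the products $\prod_{i\le j}2^{Z_i(u)}e^{-1/10-R_i}$ form a supermartingale. Therefore
\[
\Pp\Big(\sum_jZ_j(u)\ge k/2,\ \sum_jR_j\le k/10\Big)\le2^{-k/2}e^{k/5}\le e^{-k/7}\le e^{-2H_0}.
\]
The event $\{\sum_jR_j>k/10\}$ does not involve $u$, and its probability is at most $160\omega$. So the window has a bad direction with probability at most $n^{-2}+160\omega$. For each $\eps$ there are at most $n/(kg)$ windows, which gives the stated bound for $\Pp(\mathcal G^c)$. Since $h(\eps)=k(m_\eps+g)$, Step 4 of the proof of Theorem~\ref{thm:upper} applies with the same choice of $\eps_k$.
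\end{proof}

\section{Auxiliary results}

The first lemma is the covariance inequality of \citet{DP82}, with the constant supplied by Grothendieck's inequality.

\begin{lemma}\label{lem:cov}
Let $\xi,\xi'$ be random vectors in a Euclidean space, measurable with respect to $\mathcal A,\mathcal B$ respectively, with $\norm\xi\le r$ and $\norm{\xi'}\le r'$. Write $\alpha=\alpha(\mathcal A,\mathcal B)$. Then
\[
|\E\ip\xi{\xi'}-\ip{\E\xi}{\E\xi'}|\le8\alpha rr',\qquad \E\norm{\E[\xi'\mid\mathcal A]-\E\xi'}\le8\alpha r' .
\]
\end{lemma}

\begin{proof}
By approximation, we may assume that both vectors take finitely many values. Put $c_{xy}=\Pp(\xi=x,\xi'=y)-\Pp(\xi=x)\Pp(\xi'=y)$. For all signs $\epsilon_x,\epsilon'_y$, we have $|\sum c_{xy}\epsilon_x\epsilon'_y|\le4\alpha$. Grothendieck's inequality then gives $|\sum c_{xy}\ip xy|\le4K_G\alpha rr'$, where $K_G<2$ \citep{Krivine79}. For the second bound, let $\xi$ be the unit vector in the direction of $\E[\xi'\mid\mathcal A]-\E\xi'$.
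\end{proof}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:data}, there is a constant $v$ such that
\[
\operatorname{Var}\Big(\sum_{t\in B}\prod_{i=1}^pu_i^\top Y_t\Big)\le v|B|
\]
for all intervals $B$ and all unit vectors $u_1,\dots,u_p$. Moreover, there is a set $\cN\subset\mathbb S_s$ of cardinality $M\le\binom Ds(1+4p)^{s+1}$ that satisfies \eqref{eq:net}.
\end{lemma}

\begin{proof}
By H\"older's inequality, the summands are uniformly bounded in $L^q$ for each fixed $q$. For $q>2$, the inequality of \citet{Davydov68} bounds their covariance at lag $\ell$ by $C_q\alpha(\ell)^{1-2/q}$. This is summable for large $q$ under both \eqref{P} and \eqref{E}.

For each set of $s$ coordinates, consider the subspace spanned by them and by the constant coordinate. Take a $1/(2p)$-net of its unit sphere with at most $(1+4p)^{s+1}$ points, and let $\cN$ be the union of these nets. By Banach's theorem, the multilinear norm of a symmetric tensor on a Euclidean space is attained at equal arguments \citep[see][]{FL18}. Telescoping therefore gives
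\[
|\ip\Theta{u^{\otimes p}-\tilde u^{\otimes p}}|\le p\norm{u-\tilde u}\,\norm\Theta_{(s)}
\]
for unit vectors $u,\tilde u$ in the same subspace. This proves the second bound in \eqref{eq:net}. The first follows from $\binom Ds\le(eD/s)^s$.
\end{proof}

\end{document}
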